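# FLOOD CONTROL WITHOUT FORECASTS: A POLYLOGARITHMIC STORAGE BOUND FOR INDEPENDENT PERIODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A flood passes during $T$ periods through a directed network with $n$ reservoirs. The channels have limited capacities and no travel times. Suppose that an operator who knows the whole future can retain the flood with probability $p\ge 1/2$. We prove that if different periods are independent and their distributions are known, then an operator without forecasts attains reliability $p-\delta$ with reservoirs enlarged by a factor $O(\ln^5(2nT/\delta))$. No channel is enlarged, and the distribution within a period is arbitrary. Without independence the worst-case factor is exactly $n$, already on river trees. For deterministic channel capacities, and independent inflow vectors with logconcave components which are random only at reservoir sites, a linear program of polynomial size approximates the multistage design problem with linear costs within a polylogarithmic factor.

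**Keywords:** Stochastic Programming, Probabilistic Constraints, Value of Information, Linear Decision Rules.

## 1 Formulation of the problem

PRÉKOPA and SZÁNTAI [15] choose reservoir capacities on a river tree so that a random flood is retained with prescribed probability. They suppose that every inflow has already been split into a part which the channels carry away and a part which must be stored. If the flood lasts several periods and tributaries share a channel, then this split is itself a decision, and the best split depends on rain which has not yet fallen. We ask how much storage is needed to make up for not knowing it.

Consider a directed graph with vertex set $V\cup\{0\}$ and edge set $\mathcal E$, and put $N=|V|$. The vertex $0$ is the outlet, and no edge leaves it. For a vector $f$ on the edges, $\partial f(v)$ denotes outflow minus inflow at $v\in V$. Inequalities, absolute values and products of vectors are understood componentwise.

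The data of period $t$ are $\omega_t=(x_t,c_t)$, where $x_t\in\mathbb R_+^V$ contains the inflows and $c_t\in\mathbb R_+^{\mathcal E}$ the channel capacities. A flow $f_t$ is *admissible* if $0\le f_t\le c_t$. It reaches its destination within the period, so the stored quantities are

$$s_t=s_{t-1}+x_t-\partial f_t,\qquad t=1,\dots,T. \tag{1.1}$$

Unless otherwise stated, $s_0=0$. Let $K\in\mathbb R_+^V$ be the vector of reservoir capacities and $n\ge1$ the number of its positive components. The flood is *retained* if the flows are admissible and

$$0\le s_t\le K,\qquad t=1,\dots,T. \tag{1.2}$$

Let $h(K)$ be the probability that such flows exist. This is the reliability under a perfect forecast. A *policy* chooses $f_t$ as a Borel function of $\omega_1,\dots,\omega_t$, and it may use the distribution of the data. Let $h_0(K)$ be the supremum, over all policies, of the probability of retaining the flood. Clearly $h_0\le h$.

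The reliability function of [15] is obtained for $T=1$, where $h_0=h$. Its convexity theory carries over to $h$ for every $T$. Indeed, for deterministic channel capacities the max-flow min-cut theorem expresses retention by upper bounds, affine in $K$, on partial sums of the inflows. An actual operator, however, attains only $h_0$. Our results compare the two functions.

* If $\omega_1,\dots,\omega_T$ are independent and $h(K)\ge1/2$, then
$$h_0(\rho K)\ge h(K)-\delta,\qquad \rho=O\big(\ln^5(2nT/\delta)\big). \tag{1.3}$$
This is the main result (Theorem 9). It needs no moment condition, no stationarity and no spare channel capacity.
* If, in addition, the channel capacities are deterministic and each $x_t$ lies in a box with side lengths $b$, then a linear decision rule has reliability $1-\delta$ with a polylogarithmic multiple of $K+b$ (Theorem 10). This leads to the design method of Section 3.
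* For arbitrary data $h_0(nK)\ge h(K)$, and the factor $n$ cannot be lowered (Theorems 11 and 13). For independent periods a factor of order $\ln n$ can be necessary (Theorem 14).

We do not claim that the exponent in (1.3) is best possible, and we have not tried to make the constants small.

The closest stochastic result known to us is due to KANORIA, MONTANARI, TSE and ZHANG [10]. They study storage on one- and two-dimensional grids with independent Gaussian inputs, and compare linear controls with bounds obtained from space-time flows. Linear decision rules for reservoirs go back to REVELLE, JOERES and KIRBY [17]; see [9] for their use under joint probabilistic constraints. They are optimal in a one-dimensional robust model [3]. We know of no earlier polylogarithmic comparison with a perfect forecast on general directed networks.

Worst-case versions of the question have been studied in scheduling. Parallel buffers with one common outlet need a logarithmic factor [6]. KUSZMAUL and WESTOVER [12] showed that the backlog has order $n$ in the variable-processor cup game, and [11] reaches this order in polynomially many rounds. Thus a bound like (1.3) cannot come from a worst-case argument.

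The linear restoring force in our proof is suggested by the self-balancing walk of ALWEISS, LIU and SAWHNEY [2]. Their estimate is Euclidean and would lose a factor $\sqrt n$ when one storm affects all reservoirs. We bound the variance by the decrease of an entropy-like function instead, a device familiar from Markov chains. The use of a power close to $1$ in place of entropy comes from mirror descent [14].

## 2 Mathematical properties of the multiperiod model

Below, $C$ denotes absolute constants and $0<\delta<1/2$. The unit vectors are $e_v$, and $e_0=0$. A path $\gamma$ may traverse edges in either direction, and $\chi_\gamma$ is its signed incidence vector. All our selections are made from polytopes or by finite procedures, so they can be taken to be Borel functions of the data.

We shall use four known theorems.

**THEOREM 1.** [18]. *Every real vector $\varphi$ on the edges of a directed multigraph is the sum of a circulation and a combination $\sum\mu_\gamma\chi_\gamma$ of simple paths, where $\mu_\gamma\ge0$ and $\sum\mu_\gamma|\chi_\gamma|\le|\varphi|$. Each path of positive weight follows the signs of $\varphi$ and leads from a vertex of positive net outflow to a vertex of negative net outflow.*

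**THEOREM 2.** [7]. *If martingale differences satisfy $|X_j|\le\beta$ and the sum of their conditional variances is surely at most $v$, then*
$$\mathbb P\Big(\Big|\sum X_j\Big|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2v+2\beta y/3}\Big).$$

**THEOREM 3.** [16]. *Take a connected undirected graph with $m\ge2$ vertices, a root, and edge capacities $\kappa_a>0$. Orient the edges arbitrarily, and let $d_a$ be the net outflow vector of a unit flow on $a$. There is a linear map $\Psi$ which assigns to every vector $\xi$ on the non-root vertices a signed flow with net outflows $\xi$, such that*
$$\sum_{a'}\kappa_{a'}\,|\Psi(d_{a'})(a)|\le R_0\,\kappa_a\quad\text{for every edge }a,\qquad 1\le R_0\le C\ln m. \tag{2.1}$$

This is RÄCKE's theorem on oblivious routing. His routing is a convex combination of tree routings, hence linear. Inequality (2.1) is its congestion bound for the demand $\kappa_{a'}$ between the ends of every edge $a'$.

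**THEOREM 4.** [5, 8, 18]. *For a submodular function $r$ on the subsets of $V$ with $r(\emptyset)=0$, let $P(r)=\{y: y(U)\le r(U)\text{ for all }U\subset V\}$, where $y(U)=\sum_{v\in U}y_v$. Then $P(r+r')=P(r)+P(r')$ for any two such functions. The total capacity $\kappa(U)$ of the edges leaving $U$ is such a function, and $y\in P(\kappa)$ if and only if $y\le\partial f$ for some admissible $f$.*

Our first observation is that less water does no harm.

**THEOREM 5.** *Let $0\le y\le y'$, $f'\ge0$ and $y'-\partial f'\ge0$. Then there is an $f$ with $0\le f\le f'$ and $0\le y-\partial f\le y'-\partial f'$.*

PROOF. Add a source which sends $y'_v$ to each $v$, and a new edge from $v$ to $0$ carrying $(y'-\partial f')(v)$. Decompose this flow by Theorem 1. Discard the circulation, and multiply each path whose first edge enters $v$ by $y_v/y'_v$. On the original edges we obtain the required $f$. $\square$

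Call an interval of periods *retainable* if its data admit flows satisfying (1.2), starting with empty reservoirs. Applying Theorem 5 period by period, we see that subintervals of retainable intervals are retainable.

In the same way, a policy which works from nonnegative initial contents can be converted into one which works from empty reservoirs. Taking the initial contents equal to a vector $K'$, we obtain for every policy with admissible flows

$$h_0(2K')\ge\mathbb P\Big(\Big|\sum_{\tau\le t}(x_\tau-\partial f_\tau)\Big|\le K'\ \text{ for all }t\Big). \tag{2.2}$$

Conditioning on retention would destroy independence. We therefore need a perfect-forecast schedule which is defined for all data.

**THEOREM 6.** *Suppose that the periods are independent, that every single period is surely retainable, and that $h(K)\ge p$. Then there are admissible flows, depending on all the data, and a random integer $F\geq 0$ such that*
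$$|s_t-s_{t-1}|\le K,\qquad 0\le s_t\le(2F+1)K,\qquad \mathbb P(F\ge j)\le(1-p)^j\quad(j\ge1).$$

PROOF. Put $\tau_0=0$, and let $\tau_{j+1}$ be the first $t\le T$ for which $(\tau_j,t]$ is not retainable, if there is one. Let $F$ be the number of times $\tau_1,\tau_2,\dots$ so obtained. The event $\tau_j=\tau$ depends only on the first $\tau$ periods, and $(\tau,T]$ is retainable with probability at least $p$. This gives the tail bound.

The single periods $\tau_1,\dots,\tau_F$ and the remaining intervals divide the horizon into at most $2F+1$ retainable pieces. On each piece use flows which retain it, and leave the water from earlier pieces where it is. $\square$

The next theorem contains the basic estimate. Let $M\in\mathbb R_+^V$ have support $A$, where $|A|=n$, and put

$$\alpha=\frac1{2+3\ln n},\qquad q=1+\alpha,\qquad \|z\|=\max_{v\in A}\frac{|z_v|}{M_v}.$$

For $j=1,2,\dots$ let $\Gamma_j$ be a fixed finite set of *routes*. Each route $\gamma$ has two distinct ends $u,v\in A\cup\{0\}$ and a vector $d_\gamma=e_u-e_v$. The routes carry random weights $\mu_\gamma\ge0$ such that, surely,

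$$\sum_{\gamma\in\Gamma_j}\mu_\gamma|d_\gamma|\le M. \tag{2.3}$$

A martingale difference sequence $D_j\in\mathbb R^A$, with filtration $\mathcal G_j$, is *dominated* by these weights if $|D_j|\le2M$ and, for every fixed $\pi\in\mathbb R^A$,

$$\mathbb E\big[\langle\pi,D_j\rangle^2\mid\mathcal G_{j-1}\big]\le\mathbb E\Big(\sum_{\gamma\in\Gamma_j}\mu_\gamma|\langle\pi,d_\gamma\rangle|\Big)^2. \tag{2.4}$$

Let $m_\gamma$ be the least value of $M$ at an end of $\gamma$ belonging to $A$. Put $\nu_\gamma=m_\gamma^\alpha\,\mathbb E\mu_\gamma$ and $Q=\operatorname{diag}(M_v^q)_{v\in A}$. For $0<\lambda\le1/2$ define an *account* $z_j$ and *corrections* $r_\gamma$ by $z_0=0$ and

$$r_\gamma=\lambda\nu_\gamma\langle d_\gamma,Q^{-1}z_{j-1}\rangle\quad(\gamma\in\Gamma_j),\qquad z_j=z_{j-1}-\sum_{\gamma\in\Gamma_j}r_\gamma d_\gamma+D_j. \tag{2.5}$$

The corrections of step $j$ are chosen before $D_j$ is seen. By the definition of $m_\gamma$,

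$$|r_\gamma|\le2\lambda\|z_{j-1}\|\,\mathbb E\mu_\gamma. \tag{2.6}$$

**THEOREM 7.** *If (2.3) holds and the $D_j$ are dominated, then for every step $k$, every $v\in A$ and every $y>0$,*
$$\mathbb P\big(|z_k(v)|\ge yM_v\big)\le2\exp\Big(-\frac{y^2}{22/(\lambda\alpha)+2y}\Big).$$

PROOF. Put $P_j=I-\lambda Q^{-1}\sum_{\Gamma_j}\nu_\gamma d_\gamma d_\gamma^{\mathsf T}$. Define deterministic vectors backwards by $\pi_k=e_v/M_v$ and $\pi_{j-1}=P_j\pi_j$. Since $z_j=P_j^{\mathsf T}z_{j-1}+D_j$, we have

$$z_k(v)/M_v=\sum_{j\le k}\langle\pi_j,D_j\rangle. \tag{2.7}$$

For $\pi\ge0$ let $\Phi(\pi)=\sum_{u\in A}(M_u\pi(u))^q$, so that $\Phi(\pi_k)=1$. Set $\pi(0)=0$. Write $\bar\pi_\gamma$ and $\hat\pi_\gamma$ for the mean and the maximum of $\pi$ at the two ends of $\gamma$, and write $\gamma\ni u$ if $u$ is an end of $\gamma$. Sums over routes refer to $\Gamma_j$.

By (2.3), $\sum_{\gamma\ni u}\nu_\gamma\le M_u^q$. Hence $(P_j\pi)(u)$ is a convex combination of the numbers $\bar\pi_\gamma$, $\gamma\ni u$, with weights $2\lambda\nu_\gamma/M_u^q$, and of $\pi(u)$. Thus $P_j\pi\ge0$, and Jensen's inequality gives

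$$\Phi(\pi)-\Phi(P_j\pi)\ge2\lambda\sum_{u\in A}\sum_{\gamma\ni u}\nu_\gamma\big(\pi(u)^q-\bar\pi_\gamma^q\big).$$

Routes with $\hat\pi_\gamma=0$ contribute nothing and will be omitted. On $(0,\hat\pi_\gamma]$ the second derivative of $x^q$ is at least $\alpha\hat\pi_\gamma^{\alpha-1}$. For a route with both ends $u,u'$ in $A$ this yields

$$\pi(u)^q+\pi(u')^q-2\bar\pi_\gamma^q\ge\frac\alpha4\langle\pi,d_\gamma\rangle^2\hat\pi_\gamma^{\alpha-1}.$$

For a route with ends $u$ and $0$, the single term $(1-2^{-q})\pi(u)^q$ satisfies the same lower bound. Therefore

$$\Phi(\pi)-\Phi(P_j\pi)\ge\frac{\lambda\alpha}2\sum_\gamma\nu_\gamma\langle\pi,d_\gamma\rangle^2\hat\pi_\gamma^{\alpha-1}. \tag{2.8}$$

In particular $\Phi(\pi_j)\le1$ for all $j\le k$.

Now let $\pi\ge 0$ and $\Phi(\pi)\le1$. The Cauchy–Schwarz inequality gives

$$\Big(\sum_\gamma\mu_\gamma|\langle\pi,d_\gamma\rangle|\Big)^2\le\Big(\sum_\gamma\mu_\gamma m_\gamma^\alpha\langle\pi,d_\gamma\rangle^2\hat\pi_\gamma^{\alpha-1}\Big)\Big(\sum_\gamma\mu_\gamma m_\gamma^{-\alpha}\hat\pi_\gamma^{1-\alpha}\Big). \tag{2.9}$$

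To bound the last factor, fix $u\in A$ and consider $\sum_{\gamma\ni u}\mu_\gamma m_\gamma^{-\alpha}$. The routes with $m_\gamma\ge M_u/n$ contribute at most $n^\alpha M_u^{1-\alpha}$. Every other route has a second end $u'\in A$ with $m_\gamma=M_{u'}<M_u/n$. For a given $u'$ these routes contribute at most $M_{u'}^{1-\alpha}$, by (2.3). Their total is thus at most $n(M_u/n)^{1-\alpha}=n^\alpha M_u^{1-\alpha}$.

By Hölder's inequality, the last factor of (2.9) is consequently at most

$$2n^\alpha\sum_{u\in A}(M_u\pi(u))^{1-\alpha}\le2n^{3\alpha}\le2e.$$

Take expectations in (2.9), and use (2.4) and (2.8). The conditional variance of the $j$-th term of (2.7) is at most

$$\frac{4e}{\lambda\alpha}\big(\Phi(\pi_j)-\Phi(\pi_{j-1})\big).$$

These bounds add up to less than $11/(\lambda\alpha)$. Moreover $|\langle\pi_j,D_j\rangle|\le2\sum_u M_u\pi_j(u)\le2n^\alpha\le3$. The assertion follows from Theorem 2. $\square$

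We now show how to remove foresight from a schedule. Let $T$ be a power of $2$. A *block* is an interval $(i2^l,(i+1)2^l]\subset(0,T]$, and $l$ is its *level*. There are fewer than $2T$ blocks. For a block $I$, a superscript $I$ denotes conditional expectation given $(\omega_t)_{t\in I}$.

In each period we are given a finite set of *links* $a$. A link joins two distinct vertices $u,v\in V\cup\{0\}$ and has the vector $d_a=e_u-e_v$. For a vector $g_t$ on the links of period $t$, put $\partial g_t=\sum_ag_{t,a}d_a$.

**THEOREM 8.** *Let the $\omega_t$ be independent. Let $\xi_t\in\mathbb R^V$ and link widths $W_t\ge0$ be bounded functions of $\omega_t$, and put $w_t=\mathbb EW_t$. Let $g_t$ and $s_t$ be bounded functions of all the data, of arbitrary sign, such that $s_0=0$ and*
$$s_t-s_{t-1}=\xi_t-\partial g_t. \tag{2.10}$$
*Assume that for some $R\ge1$:*

*(a) $\mathbb E|g_t|\le Rw_t$ and $\mathbb E\,\partial g_t=0$ for all $t$;*

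*(b) surely $|\xi_t|\le M/6$, $|s_t|\le TM/6$ and $\sum_a|W_{t,a}-w_{t,a}|\,|d_a|\le M$ for all $t$;*

*(c) with probability at least $1-\delta/(2T^2)$, we have $|s_t^I|\le M/6$ for all $t$ and all blocks $I$.*

*Then there are link vectors $\theta_t$, depending only on $\omega_1,\dots,\omega_{t-1}$ and satisfying $|\theta_t|\le1/2$, such that on an event of probability at least $1-\delta$,*
$$\Big|\sum_{\tau\le t}\big(\xi_\tau-\partial(\theta_\tau W_\tau)\big)\Big|\le CR\ln^2(2T)\ln(2n)\ln(2nT/\delta)\,M\quad\text{for all }t. \tag{2.11}$$
*Suppose also that $W_t=w_t$ and $\mathbb E\xi_t=0$ for all $t$, and that the $g_t$ are linear in $\xi_1,\dots,\xi_T$. Then on this event each $\theta_tw_t$ agrees with a fixed affine function of $\xi_1,\dots,\xi_{t-1}$.*

PROOF. We split the accumulated input into contributions from the different levels, and keep one account for each level.

*Step 1. Decomposition in time.* For $t\in I$, equation (2.10) gives $s_t^I-s_{t-1}^I=\xi_t-\partial g_t^I$. Put $\Delta_I=s^I_{\max I}-s^I_{\min I-1}$.

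For each block $J$ define a link vector $G_J=(G_{J,t})_{t\in J}$ as follows. If $J=\{t\}$, let $G_{J,t}=g_t^J$. Otherwise let $G_{J,t}=g_t^J-g_t^I$, where $I$ is the half of $J$ containing $t$. Thus $G_J$ depends only on the data in $J$, and $\mathbb E|G_{J,t}|\le2Rw_t$.

For any link vector $G$ on $J$ write

$$S_t(G)=\sum_{\tau\in J,\ \tau\le t}\partial G_\tau,\qquad S(G)=S_{\max J}(G).$$

We have $S(G_{\{t\}})=\xi_t-\Delta_{\{t\}}$. If $J$ has the halves $I,I'$, then $S(G_J)=\Delta_I+\Delta_{I'}-\Delta_J$. In both cases $\mathbb ES(G_J)=0$ by (a), and $|S(G_J)|\le TM$ by (b). Telescoping gives

$$\sum_{\tau\le t}\xi_\tau=\sum_{\max J\le t}S(G_J)+\sum_I\Delta_I, \tag{2.12}$$

where $I$ runs over the maximal blocks contained in $(0,t]$.

Call $J$ *good* if $|S_t(G_J)|\le M$ for all $t\in J$. Each $S_t(G_J)$ is a signed sum of at most six vectors of the form $s_\tau^I$ or $\xi_\tau$. Hence all blocks are good on the event in (c).

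Let $\hat G_J=G_J$ if $J$ is good, and $\hat G_J=0$ otherwise. Put $D_J=S(\hat G_J)-\mathbb ES(\hat G_J)$. Since $S(G_J)$ is centred,

$$\sum_J|\mathbb ES(\hat G_J)|\le2T\cdot TM\cdot\frac{\delta}{2T^2}\le M. \tag{2.13}$$

*Step 2. Routes.* Form a graph on the vertices $(v,t)$, $v\in V$, $t\in J$, and the outlet $0$. Its edges are the links of each period in $J$ and the holding edges $(v,t)\to(v,t+1)$ for $v\in A$, $t<\max J$. Put the flow $\hat G_J$ on the links and $-S_t(\hat G_J)(v)$ on the holding edges. Apart from the outlet, net outflow occurs only in the last period, where it equals $S(\hat G_J)$.

The routes of $J$ are the simple paths whose ends lie among $0$ and the vertices $(v,\max J)$, $v\in A$. Let $\chi_\gamma$ now denote the link part of such a path. By conservation, its holding edges carry $-S_t(\chi_\gamma)$, and $d_\gamma=S(\chi_\gamma)$. Theorem 1 supplies random weights such that

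$$S(\hat G_J)=\sum_\gamma\mu_\gamma d_\gamma,\qquad\sum_\gamma\mu_\gamma|S_t(\chi_\gamma)|\le M\quad(t\in J),\qquad\sum_\gamma\mathbb E\mu_\gamma\,|\chi_\gamma|\le2Rw. \tag{2.14}$$

The vectors $D_J$ of one level are independent and centred. By (2.14), the weights satisfy (2.3) and dominate them. We open an account (2.5) for each level, with one step for each of its blocks.

One further account deals with the random widths. Its steps are the periods. Its routes are the single links with ends in $A\cup\{0\}$, with weights $|W_{t,a}-w_{t,a}|$. By (b), all other links have $W_{t,a}=w_{t,a}$. The two inequalities in (2.14) hold for these weights too. The input of this account will be

$$\eta_t=-\partial\big(\theta_t(W_t-w_t)\big).$$

Whenever $\theta_t$ depends only on earlier periods and $|\theta_t|\le1/2$, the $\eta_t$ are dominated martingale differences.

*Step 3. The policy.* There are $L=\log_2T+2$ accounts. In all of them use

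$$\ell=\ln(12nT/\delta),\qquad y=178RL\ell/\alpha,\qquad\lambda=1/(8RLy).$$

At the beginning of each of its blocks, an account schedules the link flows $\sum_\gamma r_\gamma\chi_\gamma$ for the periods of that block. Let $u_t$ be the sum of the $L$ flows scheduled for period $t$. Let $\theta_{t,a}$ be $u_{t,a}/w_{t,a}$ truncated to $[-1/2,1/2]$, or zero if $w_{t,a}=0$. This defines all quantities recursively, and $\theta_t$ depends only on earlier periods.

The exponent in Theorem 7 has absolute value $y/(176RL/\alpha+2)\ge\ell$. The accounts have fewer than $3T$ steps in total. With probability at least $1-6nTe^{-\ell}=1-\delta/2$, all accounts therefore satisfy $\|z\|\le y$ at all steps. Intersect this event with the event in (c). The intersection has probability at least $1-\delta$, and we work on it from now on.

By (2.6) and (2.14),

$$|u_t|\le L\cdot2\lambda y\cdot2Rw_t=w_t/2.$$

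Thus no truncation occurs, and $\theta_tw_t=u_t$. By (2.12), the sum in (2.11) equals

$$\sum_I\Delta_I+\sum_{\max J\le t}\mathbb ES(\hat G_J)+\Big[\sum_{\max J\le t}D_J+\sum_{\tau\le t}\eta_\tau-\sum_{\tau\le t}\partial u_\tau\Big].$$

The first two terms are bounded in absolute value by $LM/3$ and $M$. Each account contributes to the bracket its last completed value $z$, minus $\sum r_\gamma S_t(\chi_\gamma)$ if one of its blocks is unfinished. By (2.6) and (2.14), this contribution is at most $yM+2\lambda yM\le(y+1)M$ in absolute value. The total is at most $2LyM$, which proves (2.11).

Under the additional assumptions, the last account vanishes and $G_J$ is linear in $(\xi_t)_{t\in J}$. On our event $D_J=S(G_J)-\mathbb ES(\hat G_J)$, which is affine. Since (2.5) is linear with deterministic coefficients, the last assertion follows. $\square$

We can now prove the main theorem.

**THEOREM 9.** *Let $\omega_1,\dots,\omega_T$ be independent and $h(K)\ge1/2$. Then $h_0(\rho K)\ge h(K)-\delta$, where*
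$$\rho=C\ln(2T/\delta)\,\ln^2(2T)\,\ln(2n)\,\ln(2nT/\delta).$$
*If $h(K)=1$, the factor $\ln(2T/\delta)$ may be omitted.*

PROOF. Append periods with zero data so that $T$ becomes a power of $2$. Replace $x_t$ by zero whenever period $t$ alone is not retainable. The modified periods are independent, and they agree with the original ones whenever the original flood is retainable. It therefore suffices to retain the modified flood with probability $1-\delta$.

Apply Theorem 6 to the modified data, with $p=h(K)$. Put

$$\bar f_t=\mathbb E[f_t\mid\omega_t],\qquad\xi_t=x_t-\partial\bar f_t=\mathbb E[s_t-s_{t-1}\mid\omega_t].$$

The first conditional expectation exists because $0\le f_t\le c_t$. We have $|\xi_t|\le K$, and $\partial(f_t-\bar f_t)=\xi_t-(s_t-s_{t-1})$ is at most $2K$ in absolute value.

Let $A$ be the support of $K$. As links take all simple paths $a$ of the network with distinct ends in $A\cup\{0\}$. Let $g_{t,a}\ge0$ be the weights obtained by applying Theorem 1 to $f_t-\bar f_t$, and put $W_t=\mathbb E[g_t\mid\omega_t]$. Then (2.10) holds, and so does condition (a) with $R=1$. Moreover $\sum_ag_{t,a}|d_a|\le2K$, and the same bound follows for $W_t$ and $w_t$.

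Let $k$ be the least positive integer with $(1-p)^k\le\delta/(4T^4)$. Then $k\le C\ln(2T/\delta)$, and $k=1$ if $p=1$. Put $M=12kK$. Since $0\le s_t\le TK$, condition (b) holds. Further,

$$0\le s_t^I\le(2k-1)K+TK\,\mathbb P\big(F\ge k\mid(\omega_\tau)_{\tau\in I}\big).$$

By Markov's inequality, the last conditional probability exceeds $1/T$ for some block with probability at most $2T^2(1-p)^k\le\delta/(2T^2)$. This proves (c).

Take the $\theta_t$ of Theorem 8, and use the policy

$$f_t^*=\bar f_t+\sum_a\theta_{t,a}W_{t,a}\chi_a.$$

It is admissible, because $|\theta_t|\le1/2$ and

$$\sum_aW_{t,a}|\chi_a|\le\mathbb E\big[|f_t-\bar f_t|\;\big|\;\omega_t\big]\le2\min(\bar f_t,\,c_t-\bar f_t). \tag{2.15}$$

The second inequality holds since the positive and negative parts of $f_t-\bar f_t$ have equal conditional means. Finally, $x_t-\partial f_t^*=\xi_t-\partial(\theta_tW_t)$. The theorem follows from (2.11) and (2.2). $\square$

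Inequality (2.15) explains why no channel has to be enlarged. Wherever knowledge of other periods influences a release, the averaged release leaves room for corrections in both directions.

A *linear decision rule* has the form

$$f_t=\varphi_t+\sum_{\tau<t}B_{t\tau}x_\tau, \tag{2.16}$$

with constant vectors $\varphi_t$ and matrices $B_{t\tau}$. It does not even use the current inflow.

**THEOREM 10.** *Let the $c_t$ be deterministic. Let the $x_t$ be independent, each taking its values in a box with side lengths $b\in\mathbb R_+^V$. Suppose that $h(K)\ge1/2$, and put $\rho=C\ln^7(2NT/\delta)$. Then some rule (2.16), started from $s_0=\rho(K+b)/2$, retains the flood with capacities $\rho(K+b)$ with probability at least $1-\delta$.*

PROOF. Put $K'=K+b$. We may assume that $K'\ne0$ and that $T$ is a power of $2$. The box of period $t$ contains a point $x^\circ$ which is retainable with $K$, and all its points are at most $x^\circ+b$. By Theorem 5, every single period is retainable with $K'$.

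Apply Theorem 6 with $K'$ and $p=1/2$, so that $\mathbb EF\le1$. Put

$$\bar f_t=\mathbb Ef_t,\qquad w_t=\min(\bar f_t,\,c_t-\bar f_t),\qquad\xi_t=x_t-\mathbb Ex_t.$$

Then $\mathbb E|f_t-\bar f_t|\le2w_t$ and $\mathbb E|s_t-\mathbb Es_t|\le6K'$.

Form an undirected graph on all vertices $(v,t)$ and the root $0$. The copy of channel $e$ in period $t$ has capacity $w_t(e)$. The holding edge from $(v,t)$ to $(v,t+1)$ has capacity $K'_v$, where $(v,T+1)$ means the root. Delete edges of zero capacity and keep the component of the root. It contains every vertex at which $\xi$ can be nonzero.

On this graph the flow $(f-\bar f,\,s-\mathbb Es)$ has net outflows $\xi$. Let $(g,\tilde s)=\Psi\xi$ be the flow given by Theorem 3, extended by zero to the deleted edges. It satisfies (2.10), with the channels as links. By linearity and (2.1),

$$\mathbb E|g_t|\le6R_0w_t,\qquad\mathbb E|\tilde s_t|\le6R_0K',\qquad R_0\le C\ln(2NT).$$

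Fix $v$ with $K'_v>0$ and put $\beta=R_0K'_v$. A single vector $\xi_\tau$ can be sent to the root along the holding edges within their capacities, since $|\xi_\tau|\le b$. By (2.1), its contribution to $\tilde s_t(v)$ is at most $\beta$ in absolute value.

Thus $X=\tilde s_t^I(v)$ is a sum of independent centred terms bounded by $\beta$, and $\mathbb E|X|\le6\beta$. If $\sigma^2$ is its variance, then

$$\mathbb EX^4\le3\sigma^4+\beta^2\sigma^2,\qquad\sigma^6\le(\mathbb E|X|)^2\,\mathbb EX^4,$$

the latter by Hölder's inequality. These imply $\sigma\le12\beta$.

Theorem 2 and a union bound over $I,t,v$ now give condition (c) of Theorem 8, with $M=CR_0\ln(2NT/\delta)K'$. Conditions (a) and (b) hold with $R=6R_0$ and $W=w$. Add to $\bar f_t$ the affine function supplied by that theorem. On its event the resulting flows are admissible, and (2.11) bounds the change of contents by $\rho K'/2$. $\square$

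Without independence we have the following bound. Its proof uses a weighted, history-dependent analogue of the invariants in [12].

**THEOREM 11.** *Put $K_v^*=\sum_{u\in V}\min(K_u,K_v)$, so that $K^*\le nK$. There is a policy which retains with $K^*$ every sequence of data that is retainable with $K$.*

PROOF. As long as $(0,t]$ is retainable with $K$, let $m_t(U)$ be the least value of $s_t(U)$ over all flows retaining it. Let $\kappa_t(U)$ be the capacity of the edges leaving $U$ in period $t$. Then

$$0\le m_t(U\cup\{v\})-m_t(U)\le K_v,\qquad m_t(U)\ge m_{t-1}(U)+x_t(U)-\kappa_t(U). \tag{2.17}$$

Let $H(U)$ be the sum of $\min(K_u,K_v)$ over all two-element sets $\{u,v\}\subset V$ which meet $U$. For distinct $u,v\notin U$, the second difference of $H$ in $u,v$ is $-\min(K_u,K_v)$. By (2.17), that of $m_t$ is at most $\min(K_u,K_v)$. Hence $r_t=m_t+H$ is submodular. It is also nondecreasing, and $r_t(\{v\})\le K_v^*$.

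The policy maintains $s_t\ge0$ and $s_t\in P(r_t)$. If this holds at time $t-1$, then $s_{t-1}+x_t\in P(r_t+\kappa_t)$ by (2.17). Theorem 4 gives $y\in P(r_t)$ and an admissible $f'$ such that

$$s_{t-1}+x_t\le y+\partial f'.$$

Since $r_t$ is nondecreasing, we may replace $y$ by its positive part. Theorem 5 then gives an admissible $f_t$ with $0\le s_t\le y$. $\square$

## 3 Solution of the multistage design problem

Let $A\subset V$ be the set of possible reservoir sites, and let $a_v>0$ be their unit building costs. For $3/4\le p<1$ consider the problem

$$\begin{aligned}&\text{minimize }\sum_{v\in A}a_vK_v\\&\text{subject to}\\&\mathbb P(0\le f_t\le c_t,\ 0\le s_t\le K,\ t=1,\dots,T)\ge p,\\&0\le s_0\le K,\qquad K_v=0\quad(v\notin A).\end{aligned} \tag{3.1}$$

The unknowns are $K$, $s_0$ and arbitrary Borel functions $f_t(x_1,\dots,x_{t-1})$. Thus the gates are set at the beginning of each period. Unlike [15], we impose no upper bounds on the capacities at the sites. We make three assumptions.

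CONDITION 1. The $c_t$ are deterministic. The vectors $x_t$ are independent and can be simulated.

CONDITION 2. The inflow $x_t(v)$ is deterministic for $v\notin A$. For $v\in A$ it is deterministic or has a logconcave density.

CONDITION 3. Problem (3.1) has a feasible solution.

Condition 2 concerns only one-dimensional marginals. For example, each $x_t$ may have the multivariate gamma distribution of [15], provided that its marginal shape parameters are at least $1$. Let $\sigma_v$ be the largest standard deviation among $x_1(v),\dots,x_T(v)$.

Restrict the flows to the form (2.16). Let $d\le2N+|\mathcal E|T(1+NT)$ be the number of scalar unknowns in $K,s_0,\varphi_t,B_{t\tau}$, and fix $0<\beta<1/2$.

*Phase I.* Simulate $m=\lceil2d/((1-p)\beta)\rceil$ independent floods.

*Phase II.* Minimize the cost subject to the inequalities of (3.1) for each simulated flood. This is a linear program of size polynomial in $N$, $|\mathcal E|$, $T$, $1/(1-p)$ and $1/\beta$. Take its optimal solution of least Euclidean norm.

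**THEOREM 12.** *Under Conditions 1–3, with probability at least $1-\beta$, the result is feasible for (3.1) and its cost is at most $C\ln^8(2NTm)\,Z$, where*
$$Z=\min\Big\{\sum_{v\in A}a_v(K_v+\sigma_v):\ h(K)\ge p,\ K_v=0\text{ for }v\notin A\Big\}.$$
*Moreover, $Z$ is at most $7/3$ times the optimal value of (3.1).*

PROOF. We use two facts about a logconcave random variable $X$ with standard deviation $\sigma>0$ [13, Section 5]. Its density is at most $1/\sigma$, and $\mathbb P(|X-\mathbb EX|>y\sigma)\le e^{1-y}$.

Take any feasible solution of (3.1). By Theorem 5, $h(K)\ge p$. With probability at least $3/4$, the inflow $x_t(v)$ lies in an interval of length $K_v$ determined by earlier periods. Independence and the density bound give $\sigma_v\le4K_v/3$. This proves the last assertion. The minimum defining $Z$ is attained because $h$ is upper semicontinuous.

The linear program is always feasible: use constant flows which retain one fixed realization, and take $s_0$ and $K$ large enough on $A$. CALAFIORE and CAMPI [4] proved that the solution of such a sampled convex program, with $d$ variables and $m$ samples, has expected violation probability at most $d/(m+1)$. By Markov's inequality, our solution is feasible for (3.1) with probability at least $1-\beta/2$.

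Let $K$ attain $Z$. Put $\delta=\beta/(4m)$ and $b_v=2\sigma_v(1+\ln(NT/\delta))$. With probability at least $1-\delta$, every $x_t$ lies in the box with side lengths $b$ centred at its mean. Conditionally on this event, the periods remain independent and the flood is retainable with probability at least $1/2$.

Theorem 10 gives a linear decision rule of cost at most $C\ln^8(2NTm)\,Z$. Under the original distribution it fails with probability at most $2\delta$. It is therefore feasible in Phase II with probability at least $1-2m\delta=1-\beta/2$. $\square$

## 4 Examples

We give two examples which limit possible improvements of Theorems 9 and 11. Both are river trees with reservoirs of capacity $1$ at terminal vertices only.

For brevity we use variable channel capacities $c_t(e)\le n$. They can be replaced by constant capacities as follows. Let $N_e$ count the edge $e$ and the edges upstream from it, and put $\beta_t(e)=nN_e-c_t(e)$. In the middle of $e$ let a tributary without reservoir enter, with inflow

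$$\beta_t(e)-\sum_{e'}\beta_t(e')\ge0,$$

where $e'$ runs over the edges immediately upstream from $e$. Give the lower half of $e$ the constant capacity $nN_e$, and give all other edges ample constant capacity. The new tributaries occupy exactly $\beta_t(e)$ of the lower half, leaving $c_t(e)$ for reservoir releases. The available information is unchanged, and independence of the periods, where present, is preserved.

**THEOREM 13.** *Let $n\ge2$ and $0<\eta<1$. There are a river tree with $n$ unit reservoirs and constant channel capacities, and a distribution of inflows with dependent periods, such that*
$$h(K)=1,\qquad h_0((n-\eta)K)\le\delta.$$
*The horizon is polynomial in $n$, $1/\eta$ and $\ln(1/\delta)$.*

PROOF. We adapt the pairing argument used in [1, 11]. Connect all reservoirs to one junction, and connect the junction to the outlet by a channel of capacity $1$. In each period a reservoir's own channel is either closed or open with capacity $1$. A *round* has two periods and is of one of two kinds.

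* In a *pair round*, reservoirs $i$ and $j$ first receive one unit each, and only their channels are open. In the second period there is no inflow, and just one of these two channels is open.
* In a *single round*, one reservoir first receives one unit while all reservoir channels are closed. In the second period its channel is opened.

With a perfect forecast, capacity $1$ suffices and all reservoirs are empty after each round. In a pair round one first empties the reservoir whose channel will close.

Consider any policy which keeps the contents nonnegative and the junction empty, with no upper limit at the reservoirs. Put $\varepsilon=\eta/(2n)$ and $Y=\sum_i(s(i)+1)^2$. Suppose that two reservoirs satisfy $0\le a=s(i)-s(j)\le1-\varepsilon$. Start a pair round on them, and let $\varphi$ be the first release from $i$. The first release from $j$ is then at most $1-\varphi$.

If $\varphi\le(1+a)/2$, open $j$ in the second period. The new contents are at least $s(i)+1-\varphi$ and $s(j)-1+\varphi$. Hence $Y$ increases by at least

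$$2(1-\varphi)(a+1-\varphi)\ge\varepsilon^2/2.$$

Otherwise open $i$. The new contents are at least $s(i)-\varphi$ and $s(j)+\varphi$, and $Y$ increases by at least

$$2\varphi(\varphi-a)\ge\varepsilon^2/2.$$

While all contents are at most $n$, we have $Y\le n(n+1)^2$. Within $\lceil2n(n+1)^2/\varepsilon^2\rceil$ rounds, therefore, either some content exceeds $n$ or all pairwise differences exceed $1-\varepsilon$. In the second case, a single round on the fullest reservoir raises its content to at least

$$(n-1)(1-\varepsilon)+1\ge n-\eta/2.$$

Thus every policy reaches the content $n-\eta/2$ on some sequence of $k=\lceil2n(n+1)^2/\varepsilon^2\rceil+1$ rounds.

There are finitely many such sequences. The policies form a compact convex set, and the largest content is a continuous convex function of the policy. By the minimax theorem there is one distribution on the sequences under which every policy has expected largest content at least $n-\eta/2$. No content exceeds $k$, so every policy exceeds $n-\eta$ with probability at least $\eta/(2k)$.

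Concatenate $\lceil(2k/\eta)\ln(1/\delta)\rceil$ independent copies of this distribution. By Theorem 5, water left from earlier copies cannot help. Each copy therefore causes failure with conditional probability at least $\eta/(2k)$, and the theorem follows. $\square$

**THEOREM 14.** *Let $n=2^m$, $m\ge1$. There are a river tree with $n$ unit reservoirs and constant channel capacities, and $T=2m\lceil n\ln(1/\delta)\rceil$ independent periods, such that $h(K)=1$ and $h_0(\rho K)\le\delta$ for every $0<\rho<\frac12\log_2n$.*

PROOF. Take a complete binary tree of depth $m$, with the reservoirs at its leaves and its vertex of depth $0$ joined to the outlet. Unspecified channel capacities equal $n$. Round $r=1,\dots,m$ has two periods.

In the first period every reservoir receives one unit. The edge leaving each vertex of depth $r-1$ has capacity $2^{m-r}$, which is half the number of reservoirs upstream from it.

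In the second period there is no inflow, and one fair coin selects left or right. Upstream from every vertex of depth $r-1$, the reservoirs in the selected half have channels of capacity $1$. The other reservoir channels are closed.

The periods are independent. With a perfect forecast we first empty the halves which will be closed and then the others, so $h(K)=1$.

Let $U_0$ be the set of all reservoirs, and let $U_r$ be the half of $U_{r-1}$ which is closed in round $r$. Under any policy, the first period of round $r$ raises the average content of $U_{r-1}$ by at least $1/2$. At least one of its halves has an average no smaller than this new average, and the coin closes that half with probability $1/2$. Hence, with probability at least $2^{-m}=1/n$, the reservoir in $U_m$ finally contains at least $m/2$.

Repeating the $m$ rounds independently $\lceil n\ln(1/\delta)\rceil$ times, as in the preceding proof, gives the assertion. $\square$

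Thus, for fixed $\delta$ and horizons polynomial in $n$, the worst-case enlargement is $n$ for dependent periods. For independent periods it lies between constant multiples of $\ln n$ and $\ln^5n$. We leave open its exact order, and whether a polylogarithmic bound in $n$ can be made independent of $T$.
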